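# The Complexity of Minimizing Transaction Cost over the Mean–Variance Efficient Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of moving a long-only portfolio to the weakly efficient set with the least turnover, when the $K$ criteria are the variance and $K-1$ linear returns. We show that the efficient set of a market of nearly uncorrelated assets can contain an exact rescaled copy of any piecewise linear computation on $K-1$ inputs. For the classical Markowitz model ($K=2$), the problem is strongly NP-hard even when the covariance matrix is close to the identity. For unrestricted covariance matrices, it is NP-hard to tell whether an exponentially small trade suffices or the whole portfolio must be sold. For fixed $K$ and condition number $\kappa$, enumeration finds a weakly efficient $\varepsilon$-optimal portfolio in time $(\sqrt\kappa/\varepsilon)^{K-1}$, up to a polynomial factor. If weak efficiency and optimality are both relaxed by $\delta$, the corresponding bound is $\delta^{-(K-1)/2}$. Under the Strong Exponential Time Hypothesis, none of these exponents can be lowered. For covariance matrices with $k$ factors, the problem can be solved exactly in polynomial time of degree $O(k)$, and this order is optimal under the Exponential Time Hypothesis.

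**Key words:** Weakly Efficient Set, Global Optimization, Portfolio Selection, Computational Complexity

## 1. Introduction

Our subject is the multiobjective programming problem

$$(MOP)\quad\begin{cases}\text{maximize} & \langle c^1,x\rangle,\ \dots,\ \langle c^r,x\rangle,\ -V(x),\\ \text{subject to} & x\in\Delta=\{x\in R^n: x\ge0,\ \sum_i x_i=1\},\end{cases}$$

where $V(x)=\langle x,Qx\rangle$ is the variance of the portfolio $x$. We call an instance a *market*. There are $K=r+1$ criteria, and $K=2$ gives the Markowitz model. A portfolio is weakly efficient if no other portfolio is strictly better in all $K$ criteria. We write $X_e$ for the set of such portfolios. Two assumptions are in force throughout:

(A1) The data are rational and $Q$ is positive definite.

(A2) The number $K\ge2$ is fixed.

Given a current portfolio $x^0\in\Delta$, the problem is

$$(OES)\quad\begin{cases}\text{minimize} & f(x)=\frac12\|x-x^0\|_1\\ \text{subject to} & x\in X_e .\end{cases}$$

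The turnover $f(x)\in[0,1]$ is the fraction of wealth that must be sold.

Optimization over an efficient set goes back to Philip (1972) and Benson (1984). Its purpose is to select an efficient point without generating all of them. Yamada et al. (2000) extended the dual approach of Thach et al. (1996) from polytopes to compact convex sets, with transaction cost as their motivating example. Problem (MOP) takes their form, with one convex quadratic constraint, when a variable bounding the variance is added. Their inner approximation method converges, and it stops finitely once weak efficiency is relaxed. This leaves two questions. Can the relaxation be avoided at reasonable cost? Can any method be substantially faster than enumeration of the efficient set?

We answer both questions for (OES) in the worst case, under standard complexity hypotheses. Let $L$ be the input length, including tolerances, and let $\kappa=\lambda_{\max}/\lambda_{\min}$ be the condition number of $Q$. For $\varepsilon,\delta\in(0,1)$, we use two notions of solution:

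- An *$\varepsilon$-solution* is a point $x\in X_e$ with $f(x)\le\min(OES)+\varepsilon$.
- A *$\delta$-compromise solution* is a point $x\in\Delta$ with $f(x)\le\min(OES)+\delta$ such that no portfolio has all $r$ returns strictly larger and variance below $V(x)-\delta\lambda_{\max}$.

Our results are as follows.

1. Every piecewise linear computation on $[0,1]^r$ appears exactly, after rescaling, in the efficient set of a market of polynomial size with $Q$ close to $I$ (Theorem 3.1).
2. For $K=2$, (OES) is strongly NP-hard even when $Q$ is close to $I$. For unrestricted $Q$, it is NP-hard to distinguish $\min(OES)\le2^{-n}$ from $\min(OES)=1$ (Theorem 4.1).
3. Enumeration finds an $\varepsilon$-solution in time $L^{O(1)}(\sqrt\kappa/\varepsilon)^{K-1}$ and a $\delta$-compromise solution in time $L^{O(1)}\delta^{-(K-1)/2}$ (Theorem 5.1). Under the Strong Exponential Time Hypothesis (SETH), the exponents of $\kappa$, $1/\varepsilon$ and $1/\delta$ are all optimal (Theorem 4.2).
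4. If $Q$ is given by a model with $k$ factors, $n^{O(K+k)}$ linear programs solve (OES) exactly. Under the Exponential Time Hypothesis (ETH), the exponent of the running time must grow linearly in $k$ (Theorem 6.1).

NP-hardness is known for linear multiobjective programs; see Kuno (2010). The closest results with a single parameter are those of Disser and Skutella (2019) on parametric flows and Sugishita and Carvalho (2025) on bilevel linear programs. They build the difficulty into the constraints, whereas here the feasible set is the simplex and $Q$ may be almost the identity.

Paths of parametric quadratic programs, such as those traced by the critical line method of Markowitz (1956), can have exponentially many pieces (Gärtner et al. (2012), Mairal and Yu (2012)). This limits path following, but not other methods. Hempel et al. (2015) represent piecewise affine maps by parametric programs with tailored constraints, and Bolte et al. (2024) prove representation theorems for bilevel value functions. We know of no earlier hardness result for (OES) in the Markowitz model. Our main contributions are the representation theorem and the lower bounds. The upper bounds adapt standard ideas.

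Section 2 collects preliminary facts. Section 3 constructs the markets, and Section 4 derives the lower bounds. Section 5 gives the matching algorithm, and Section 6 treats factor models.

We write $\|\cdot\|$ for the Euclidean norm and the associated matrix norm. The absolute value $|z|$ and the parts $z^\pm=(|z|\pm z)/2$ are taken componentwise. The matrix with rows $c^1,\dots,c^r$ is $C$, and $\mathbf 1$ is a vector of ones. A portfolio *holds* an asset if it gives that asset positive weight. Constants in $O(\cdot)$ may depend on $K$.

## 2. The Weakly Efficient Set of a Market

For $v\in R^n$, let

$$H(v)=\max_{x\in\Delta}\{\langle v,x\rangle-V(x)/2\},$$

and let $x(v)$ be the unique maximizer. The function $H$ is convex and differentiable, with $\nabla H(v)=x(v)$. For $u\in R^r$, let $\Delta(u)$ be the face of $\Delta$ on which $\langle C^Tu,\cdot\rangle$ is largest.

**LEMMA 2.1.** *The set $X_e$ is the union of $\{x(C^Tu):u\ge0\}$ and the faces $\Delta(u)$ with $u\ge0$, $u\ne0$.*

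*Proof.* The criteria are concave. Hence a point is weakly efficient if and only if it maximizes a nonzero nonnegative combination of them (Sawaragi et al. (1985)). The two parts correspond to positive and zero weight on the variance. □

We say that a market has *coordinate criteria* if $Cx=(x_1,\dots,x_r)$ and $n>r$. For $t\ge0$ with $\sum_l t_l\le1$, we then let $\hat x(t)$ be the unique minimizer of $V$ on $\{x\in\Delta:Cx=t\}$.

**LEMMA 2.2.** *In a market with coordinate criteria, every $x\in X_e$ equals $\hat x(Cx)$.*

*Proof.* Let $t=Cx$. If $\sum_l t_l=1$, then $x$ is the only portfolio with returns $t$. Otherwise some $x'\in\Delta$ has $Cx'>t$ in every component. If $x\ne\hat x(t)$, a small step from $\hat x(t)$ towards $x'$ gives a portfolio strictly better than $x$ in all criteria. □

The two hypotheses are due to Impagliazzo and Paturi (2001). We need only the following consequences, in which $N$ is the number of variables and $|\Phi|$ is the length of a formula $\Phi$.

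- **SETH:** for no $\beta<1$ can satisfiability of CNF formulas be decided in time $2^{\beta N}|\Phi|^{O(1)}$.
- **ETH:** for some $\beta>0$, satisfiability of 3-CNF formulas cannot be decided in time $O(2^{\beta N})$.

## 3. Piecewise Linear Circuits as Efficient Sets

### 3.1. CONSTRUCTION OF A MARKET

A *circuit* with $r$ inputs and $m$ gates consists of a strictly lower triangular $m\times m$ matrix $A$, an $m\times r$ matrix $B$ and a vector $b\in R^m$. Its value $z(t)$ at $t\in R^r$ is the unique solution of

$$z=A|z|+Bt+b. \tag{1}$$

This is the abs-normal form of Griewank (2013). Every computation by affine operations, maxima and minima can be written in this form, with one gate for each binary maximum or minimum and one for each output.

Given a circuit, numbers $a>0$ and $S\ge1$, and an integer $\ell$, we define a market with $n=r+2m+\ell$ assets. Their weights are written as

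$$x=(t_1,\dots,t_r;\ \ p_1,\dots,p_{m-1},Sp_m;\ \ q_1,\dots,q_m;\ \ y_1,\dots,y_\ell).$$

The asset with weight $Sp_m$ is the *marked asset*. The returns are $Cx=t$. Put

$$\omega=\sum_i x_i,\qquad \bar y=\frac1\ell\sum_i y_i,\qquad \zeta=A(p+q)+Bt+\omega b,$$

and define the variance by the quadratic form

$$V(x)=\|t\|^2+\|p-q-\zeta\|^2+4a\langle p,q\rangle+\|y-\bar y\mathbf 1\|^2+\omega^2/\ell. \tag{2}$$

The nonconvex term $\langle p,q\rangle$ will force $p$ and $q$ to be the positive and negative parts of $\zeta$. The following condition, with a parameter $\rho>0$, makes the whole form positive definite.

(C) We have $\|[A,\ B,\ \sqrt\ell\,b]\|\le\rho$, and one of the following holds:

- (C1) $\rho\le1-4a$ and $\ell\ge4(r+2m)$;
- (C2) $a=1/2$, $\rho\le1/20$ and $\ell\ge(r+2m)/\rho^2$.

**LEMMA 3.1.** *Assume (C), and let $\xi=(t,p,q,y-\bar y\mathbf 1,\omega/\sqrt\ell)$. For all $x\in R^n$,*

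$$2a^2\|\xi\|^2\le V(x)\le6\|\xi\|^2. \tag{3}$$

*The matrix $Q$ is positive definite and $\kappa\le27S^2/a^2$. If (C2) holds and $S=1$, then $\|Q-I\|\le8\rho$.*

*Proof.* Put $s=p+q$ and $d=p-q$. Then

$$4\langle p,q\rangle=\|s\|^2-\|d\|^2,\qquad \|s\|^2+\|d\|^2=2\|p\|^2+2\|q\|^2,$$

and (C) gives

$$\|\zeta\|^2\le\rho^2(\|s\|^2+\|t\|^2+\omega^2/\ell). \tag{4}$$

The upper bound in (3) follows from these relations and $\|d-\zeta\|^2\le2\|d\|^2+2\|\zeta\|^2$.

Under (C1), let $\beta=1-a-a^2>0$. From $2\langle d,\zeta\rangle\le\beta\|d\|^2+\|\zeta\|^2/\beta$ we get

$$\|d-\zeta\|^2-a\|d\|^2\ge a^2\|d\|^2-\frac{a(1+a)}{\beta}\|\zeta\|^2 .$$

Moreover,

$$(1+a)\rho^2\le(1+a)(1-4a)\le1-2a+a^3=(1-a)\beta .$$

Combining these inequalities with (2) and (4) yields

$$V(x)\ge a^2(\|s\|^2+\|d\|^2)+(1-a)(\|t\|^2+\omega^2/\ell)+\|y-\bar y\mathbf 1\|^2\ge2a^2\|\xi\|^2 .$$

Under (C2), we have $V(x)=\|\xi\|^2-2\langle d,\zeta\rangle+\|\zeta\|^2$. Since $\|d\|\le\sqrt2\|\xi\|$ and $\|\zeta\|\le\sqrt2\rho\|\xi\|$,

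$$(1-5\rho)\|\xi\|^2\le V(x)\le(1+5\rho)\|\xi\|^2. \tag{5}$$

This again gives (3).

It remains to compare $\xi$ with $x$. Let $\sigma=\sqrt{(r+2m)/\ell}\le1/2$. We have $\|y\|^2=\|y-\bar y\mathbf 1\|^2+\ell\bar y^2$ and $|\omega/\sqrt\ell-\sqrt\ell\,\bar y|\le\sigma\|x\|$. Therefore

$$(1-\sigma)\|x\|/S\le\|\xi\|\le(1+\sigma)\|x\| .$$

Together with (3), this proves positive definiteness and the bound on $\kappa$. Under (C2) we have $\sigma\le\rho$. For $S=1$, (5) then places the eigenvalues of $Q$ between $(1-5\rho)(1-\rho)^2\ge1-8\rho$ and $(1+5\rho)(1+\rho)^2\le1+8\rho$. □

### 3.2. THE EFFICIENT PORTFOLIOS

We call $t\ge0$ *affordable* if, with $p=z(t)^+$ and $q=z(t)^-$, the first $r+2m$ weights have sum at most 1.

**LEMMA 3.2.** *Assume (C), and let $t$ be affordable. Then $\hat x(t)$ is efficient, has $p=z(t)^+$ and $q=z(t)^-$, and has variance $\|t\|^2+1/\ell$.*

*Proof.* On $\Delta$ we have $\omega=1$ and $p,q\ge0$, so

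$$V(x)\ge\|Cx\|^2+1/\ell. \tag{6}$$

Equality holds exactly when the $y_i$ are equal, $\langle p,q\rangle=0$ and $p-q=\zeta$. The last two conditions give $p+q=|\zeta|$, so that $\zeta$ solves (1). Thus they are equivalent to $p=z(Cx)^+$ and $q=z(Cx)^-$.

Since $t$ is affordable, exactly one portfolio with returns $t$ attains equality in (6), and it is $\hat x(t)$. If $x\in\Delta$ satisfies $Cx\ge t$ and $V(x)\le V(\hat x(t))$, then (6) forces $Cx=t$ and $x=\hat x(t)$. □

**THEOREM 3.1.** *Let a rational circuit and a rational $\eta\in(0,1)$ be given. In time polynomial in their length and $1/\eta$, one can construct numbers $h,\theta>0$ and a market with $\|Q-I\|\le\eta$ that has the following property.*

*For each $t\in[0,1]^r$ there is exactly one weakly efficient portfolio with returns $ht$. It is efficient, its variance is $h^2\|t\|^2+1/\ell$, and its weights satisfy*

$$p_j=h\theta^jz_j(t)^+,\qquad q_j=h\theta^jz_j(t)^-,\qquad j=1,\dots,m.$$

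*Proof.* Take $a=1/2$, $\rho=\eta/20$, $S=1$ and the least $\ell$ allowed by (C2). The rescaled values $\tilde z_j=h\theta^jz_j$ are computed from $\tilde t=ht$ by the circuit

$$\tilde A_{ji}=\theta^{j-i}A_{ji},\qquad \tilde B_{jl}=\theta^jB_{jl},\qquad \tilde b_j=h\theta^jb_j .$$

Every nonzero entry of $\tilde A$ and $\tilde B$ contains a factor $\theta$. We may therefore choose $\theta\in(0,1)$ with $\|[\tilde A,\tilde B]\|\le\rho/2$. By (1),

$$\|\tilde z\|\le\|\tilde t\|+2\|\tilde b\|\le h(\sqrt r+2\|b\|).$$

Choose $h$ so small that $\sqrt\ell\,\|\tilde b\|\le\rho/2$ and every $\tilde t\in[0,h]^r$ is affordable. Both choices need only polynomially many digits. Lemmas 2.2, 3.1 and 3.2 complete the proof. □

**REMARK 3.1.** In the space of criteria, this part of the frontier is a paraboloid whatever the circuit. The computation is visible only in the composition of the portfolios.

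For the lower bounds we must also control the marked asset when $t$ is not affordable. Let $A_m$ denote the last row of $A$.

**LEMMA 3.3.** *Assume (C) and $\|A_m\|\le a^2/(2\sqrt m)$. If $t\ge0$, $\sum_l t_l\le1$ and $z_m(t)\le0$, then $\hat x(t)$ does not hold the marked asset.*

*Proof.* Write $w=(p,q)$ and

$$E(w)=\|p-q-\zeta\|^2+4a\langle p,q\rangle ,$$

with $t$ fixed and $\omega=1$. By (3), applied with $t=0$, $\omega=0$ and equal $y_i$, the quadratic part of $E$ is at least $2a^2\|w\|^2$. The point $w^*=(z(t)^+,z(t)^-)$ minimizes $E$ on the nonnegative orthant, with value 0. Hence $E(w)\ge2a^2\|w-w^*\|^2$ for all $w\ge0$.

Now let $w$ be the vector belonging to $\hat x(t)$. It minimizes $E$ subject to $w\ge0$ and $\langle e,w\rangle\le1-\sum_l t_l$, where $e$ has entry $S$ at $p_m$ and entry 1 elsewhere. Thus there is a multiplier $\pi\ge0$ such that $w$ minimizes $E+\pi\langle e,\cdot\rangle$ on the orthant. Since $p_m^*=0$,

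$$2a^2\|w-w^*\|^2\le E(w)\le\pi\langle e,w^*-w\rangle\le\pi\sqrt{2m}\,\|w-w^*\| .$$

Consequently,

$$\zeta_m\le z_m(t)+\sqrt2\,\|A_m\|\,\|w-w^*\|\le\pi/2. \tag{7}$$

Suppose that $p_m>0$. The last column of $A$ is zero, so stationarity in $p_m$ gives

$$2(p_m-q_m-\zeta_m)+4aq_m+S\pi=0 .$$

If $q_m>0$ as well, stationarity in $q_m$ gives $-2(p_m-q_m-\zeta_m)+4ap_m+\pi=0$. Adding the two equations yields a contradiction. Therefore $q_m=0$, and $2\zeta_m=2p_m+S\pi>\pi$. This contradicts (7). □

## 4. Lower Bounds for Problem (OES)

### 4.1. ENCODING A FORMULA

Rescaling as in Theorem 3.1 loses a large factor at each gate and would not give sharp exponents. Condition (C1) allows repeated reflections with almost no loss. The use of reflections to fold a line into exponentially many pieces is classical; see, for example, Ben-Tal and Nemirovski (2001).

Let $\Phi$ be a CNF formula with $M$ clauses and no repeated literal within a clause. After padding, it has $N=r\nu$ variables, indexed by $(l,j)\in\{1,\dots,r\}\times\{1,\dots,\nu\}$. Fix rational constants $a,\rho$ as in (C1) or (C2), and a rational $\rho_0\in(0,\rho)$. Let $m=N+M+\nu+2$, and take the least admissible $\ell$. For a rational $\alpha\in(0,1/2]$, put

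$$\tau=\frac{\min\{\rho-\rho_0,\,a^2\}}{4m^2},\qquad h=\frac{\alpha(\rho-\rho_0)}{2n}.$$

The first gates compute constants:

$$z_{0,0}=h,\qquad z_{0,j}=\frac{\rho_0}{2}|z_{0,j-1}|\quad(1\le j\le\nu).$$

We abbreviate $h_j=\tau|z_{0,j}|$ and $g=h_\nu/2$. The next gates fold each input:

$$z_{l,1}=\rho_0\Big(t_l-\frac{h_0}{2}\Big),\qquad z_{l,j}=\rho_0\Big(|z_{l,j-1}|-\frac{h_{j-1}}{2}\Big)\quad(2\le j\le\nu).$$

Give the variable $(l,j)$ the value $z_{l,j}^+$, and give its negation the value $z_{l,j}^-$. For a clause $\Gamma$, let $v_\Gamma$ be the sum of the values of its literals. The remaining gates are

$$z_\Gamma=\tau(g-v_\Gamma),\qquad z_m=\tau\Big(\tau g-\sum_\Gamma z_\Gamma^+\Big).$$

To obtain the form (1), replace each $z^\pm$ by $(|z|\pm z)/2$, and then replace the signed term $z$ by its defining expression. Finally, let

$$\psi=\tau^2g=\tfrac12\tau^3h(\rho_0/2)^\nu .$$

Then

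$$1/\psi\le|\Phi|^{O(1)}\,\alpha^{-1}(2/\rho_0)^\nu. \tag{8}$$

**LEMMA 4.1.** *Let $1\le S\le(1-\alpha)/\psi$. The market of this circuit satisfies (C), and the following statements hold.*

*(i) If $\Phi$ is satisfiable, some efficient portfolio gives weight $S\psi$ to the marked asset.*

*(ii) If $\Phi$ is unsatisfiable, no portfolio $\hat x(t)$ holds the marked asset. In particular, no weakly efficient portfolio holds it.*

*Proof.* The value of a literal is a linear form in $(|z|,t)$ whose coefficient vector has $\ell_1$-norm at most 1. A clause row of $[A,B]$ therefore has $\ell_1$-norm at most $2m\tau\le1$. The last row has $\ell_1$-norm at most $m\tau\le a^2/(2\sqrt m)$.

It follows that $[A,B]$ is a sum of two matrices. The nonzero rows of the first are distinct unit vectors multiplied by $\rho_0$ or $\rho_0/2$. The rows of the second have $\ell_1$-norm at most $2m\tau$. The only nonzero entry of $b$ is $h$. Hence

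$$\|[A,B,\sqrt\ell\,b]\|\le\rho_0+2m^2\tau+\sqrt\ell\,h\le\rho .$$

(i) Represent a satisfying assignment by signs $s_{l,j}\in\{-1,1\}$, with 1 meaning true. For each $l$, define

$$u_\nu=\tfrac12,\qquad u_{j-1}=\tfrac12(1+s_{l,j}u_j),\qquad t_l=h_0u_0 .$$

All $u_j$ lie in $[0,1]$, and induction on $j$ gives $z_{l,j}=s_{l,j}h_ju_j$. Also,

$$\min\{u_{j-1},1-u_{j-1}\}=\tfrac12(1-u_j)\ge\tfrac12\min\{u_j,1-u_j\}.$$

Therefore $u_j\ge2^{j-\nu-1}$, and

$$|z_{l,j}|\ge h_0\rho_0^j2^{-\nu-1}\ge g .$$

Every clause has $v_\Gamma\ge g$, so $z_m=\psi$. All inputs and all other gates have absolute value at most $h$, and $(r+m)h\le\alpha$. Since $\alpha+S\psi\le1$, the vector $t$ is affordable. Lemma 3.2 applies.

(ii) For any $t$, call the variable $(l,j)$ true when $z_{l,j}>0$. Some clause $\Gamma$ is false under this assignment, and it has $v_\Gamma=0$. Thus $z_\Gamma=\tau g$ and $z_m(t)\le0$. Apply Lemmas 3.3 and 2.2. □

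In the rest of this section, $x^0$ is fully invested in the marked asset. Then $f(x)$ is 1 minus the weight of that asset. By Lemma 4.1,

$$\begin{aligned}\min(OES)&\le1-S\psi&&\text{if }\Phi\text{ is satisfiable},\\ f&=1\text{ on }X_e&&\text{otherwise.}\end{aligned} \tag{9}$$

### 4.2. NP-HARDNESS FOR TWO CRITERIA

**THEOREM 4.1.** *Let $K=2$.*

*(i) For every fixed $\eta>0$, it is strongly NP-hard to decide whether $\min(OES)<1$, even if $\|Q-I\|\le\eta$. The same holds for deciding whether some weakly efficient portfolio holds a given asset.*

*(ii) With no restriction on $\kappa$, it is NP-hard to distinguish $\min(OES)\le2^{-n}$ from $\min(OES)=1$.*

*Both statements remain true with the efficient set in place of $X_e$.*

*Proof.* For (i), we may assume that $\eta<1$ is rational. Take $a=1/2$, $\rho=\eta/20$, $\rho_0=\rho/2$, $\alpha=1/2$ and $S=1$. Lemma 3.1 gives $\|Q-I\|\le\eta$, and (9) gives a reduction from satisfiability.

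The entries of $Q$ are polynomials of bounded degree, with integer coefficients, in $\rho_0$, $\tau$, $h$, $1/2$ and $1/\ell$. They therefore have a common denominator of size $n^{O(1)}$. Their absolute values are at most 2, so the hardness is strong.

For (ii), take $a=1/8$, $\rho=1/2$, $\rho_0=1/4$, $\alpha=2^{-n}$ and $S=(1-\alpha)/\psi$. This choice is legitimate because $n$ does not depend on $\alpha$. All data have polynomial length, and (9) applies.

The last assertion holds because the portfolio in Lemma 4.1 (i) is efficient. □

### 4.3. OPTIMALITY OF THE EXPONENTS

**THEOREM 4.2.** *Assume SETH. Fix $K\ge2$ and $0<\gamma<K-1$. No algorithm does any of the following on all instances with $K$ criteria:*

*(i) finds an $\varepsilon$-solution in time $G(\kappa)L^{O(1)}\varepsilon^{-(K-1-\gamma)}$, where $G$ is any nondecreasing function;*

*(ii) for some fixed $\varepsilon<1$, finds an $\varepsilon$-solution in time $L^{O(1)}\kappa^{(K-1-\gamma)/2}$;*

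*(iii) finds a $\delta$-compromise solution in time $L^{O(1)}\delta^{-(K-1-\gamma)/2}$.*

*Proof.* Use (C1) with $\rho=1-4a$ and $\rho_0=1-5a$. Choose the constant $a>0$ so small that

$$\beta:=(1-\gamma/r)\log_2(2/\rho_0)<1 .$$

For constant $\alpha$, (8) and $N=r\nu$ give

$$\psi^{-(r-\gamma)}\le2^{\beta N}|\Phi|^{O(1)}. \tag{10}$$

In each case we show that the algorithm decides satisfiability in time $L^{O(1)}\psi^{-(r-\gamma)}$, with $L=|\Phi|^{O(1)}$. By (10), this contradicts SETH.

(i) Take $\alpha=1/2$, $S=1$ and $\varepsilon=\psi/2$. Then $\kappa\le27/a^2$, a constant. By (9), an $\varepsilon$-solution has $f(x)<1$ exactly when $\Phi$ is satisfiable.

(ii) Take a constant $\alpha<1-\varepsilon$ and $S=(1-\alpha)/\psi$. Then $\kappa=O(\psi^{-2})$, and the same test decides satisfiability.

(iii) Take $\alpha=1/4$, $S=3/(4\psi)$ and $\delta=a^2/(200S^2)$. Then $1/\delta=O(\psi^{-2})$ and $\delta<1/(4\kappa)$. Let $x$ be a $\delta$-compromise solution. If $\Phi$ is satisfiable, then $f(x)\le1/4+\delta<1/2$.

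Suppose that $\Phi$ is unsatisfiable and $f(x)<1/2$. Put $t=Cx$. The marked asset has weight above $1/2$ in $x$ and weight 0 in $\hat x(t)$. Optimality of $\hat x(t)$ gives

$$V(x)-V(\hat x(t))\ge\lambda_{\min}\|x-\hat x(t)\|^2\ge\lambda_{\min}/4>\delta\lambda_{\max}.$$

Since $\sum_l t_l<1$, we can perturb $\hat x(t)$ as in Lemma 2.2 to increase every return strictly while keeping the variance below $V(x)-\delta\lambda_{\max}$. This contradicts the definition of a compromise solution. Hence $f(x)<1/2$ exactly when $\Phi$ is satisfiable. □

## 5. An Enumeration Algorithm with Matching Exponents

### 5.1. REDUCTION TO BOUNDED PARAMETERS

Scale $Q$ to have trace 1. This changes neither notion of solution. We then have $1/n\le\lambda_{\max}\le1$, and $|(Qx)_i|\le1$ for $x\in\Delta$. For $u\ge0$, put $\mu(u)=C^Tu$ and

$$v_i(u)=\max\Big\{\mu_i(u)-\max_j\mu_j(u),\ -3\Big\}.$$

The hyperplanes $u_l=0$, $\mu_i(u)=\mu_j(u)$ and $\mu_i(u)=\mu_j(u)-3$ divide $R^r_+$ into $O(n^{2r})$ relatively open cells. These can be listed in polynomial time.

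For a cell $U$, let $J_U$ be the set of indices with $v_i>-3$ on $U$. The map $v$ is affine on the closure $\bar U$. Its image $Z_U=v(\bar U)$ is a polytope in $[-3,0]^n$ of dimension at most $r$.

**LEMMA 5.1.** *For $u\in\bar U$, we have $x(v(u))=x(\mu(u))$, and this portfolio is supported on $J_U$.*

*Proof.* Subtracting $\max_j\mu_j$ from every component of $\mu$ does not change $x(\mu)$. After this subtraction, $\mu$ and $v$ agree on $J_U$, are at most $-3$ outside $J_U$, and have a zero component. Since $|(Qx)_i|\le1$, moving weight from an asset outside $J_U$ to an asset with zero component improves either objective. Both maximizers are therefore supported on $J_U$, where the objectives coincide. □

For each cell, choose a rational grid $W_U$ of $O((\sqrt n/\eta)^r)$ points, where $0<\eta\le1$. We require that every point of the affine hull of $Z_U$ within distance 1 of $Z_U$ lie within distance $\eta$ of $W_U$. For $w\in W_U$, consider

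$$(SP(w))\quad\begin{cases}\text{minimize}&H(v)+\frac12\|v-w\|^2\\ \text{subject to}&v\in Z_U .\end{cases}$$

This is a convex quadratic program, because

$$H(v)=\min_{y\in R^n}\Big\{V(y)/2+\max_i(v-Qy)_i\Big\}.$$

The construction uses the parametrization of Minty (1962) in the manner of the polytope approximation of Dudley (1974). Mairal and Yu (2012) give a related square-root bound for one parameter.

Define the gap $D(x,v)=H(v)-\langle v,x\rangle+V(x)/2$. Optimality of $x(v)$ gives

$$D(x,v)\ge\tfrac12\lambda_{\min}\|x-x(v)\|^2\qquad(x\in\Delta). \tag{11}$$

**LEMMA 5.2.** *For every $v\in Z_U$, there is $w'\in W_U$ such that the solution $v'$ of $(SP(w'))$ satisfies $D(x(v),v')\le\eta^2/4$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the linear space parallel to $Z_U$. Put $w=v+\Pi x(v)$, and choose $w'\in W_U$ with $\|w-w'\|\le\eta$. Then

$$\langle x(v)+v-w,\,v-v'\rangle=0,\qquad \langle x(v')+v'-w',\,v-v'\rangle\ge0 .$$

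Subtracting gives

$$\langle x(v)-x(v'),\,v-v'\rangle\le\eta\|v-v'\|-\|v-v'\|^2\le\eta^2/4 .$$

The left side equals $D(x(v),v')+D(x(v'),v)$, and both terms are nonnegative. □

### 5.2. THE ALGORITHM

**ALGORITHM ENUM-(OES)**

**Initialization.** Choose a rational $\eta\in[\eta_0/2,\eta_0]$, where $\eta_0=\varepsilon/\sqrt{n\operatorname{tr}Q^{-1}}$ for an $\varepsilon$-solution and $\eta_0=\sqrt{\delta/(2n)}$ for a $\delta$-compromise solution. Construct the cells and grids.

**Step 1.** For each cell $U\ne\{0\}$, choose $u\in U$ and record a minimizer of $f$ on $\Delta(u)$.

**Step 2.** For each cell $U$ and each $w\in W_U$, solve $(SP(w))$ and call its solution $v'$.

(a) For an $\varepsilon$-solution, record $x(v')$.

(b) For a $\delta$-compromise solution, consider the portfolios supported on $J_U$ with $D(x,v')\le\eta^2$. Record one that minimizes $f$ among them to within $\delta$.

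**Step 3.** Return a recorded portfolio with the least turnover.

**THEOREM 5.1.** *For fixed $K$, the algorithm finds an $\varepsilon$-solution in time $L^{O(1)}(\sqrt\kappa/\varepsilon)^{K-1}$, or a $\delta$-compromise solution in time $L^{O(1)}\delta^{-(K-1)/2}$.*

*Proof.* By Lemmas 2.1 and 5.1, the portfolios recorded in Steps 1 and 2 (a) are weakly efficient.

Let $x$ be recorded in Step 2 (b), with $v'=v(u')$ and $u'\in\bar U$. Since $x$ is supported on $J_U$, we have $D(x,\mu(u'))=D(x,v')\le\eta^2$. Thus every $x'\in\Delta$ with $Cx'\ge Cx$ satisfies

$$V(x')\ge V(x)-2\eta^2\ge V(x)-\delta\lambda_{\max}.$$

Now let $x^*$ solve (OES). If $x^*$ lies in a face $\Delta(u)$ with $u\ge0$ and $u\ne0$, Step 1 records an optimal portfolio, because this face is constant on each cell. Otherwise $x^*=x(v)$ for some $v\in Z_U$. Take $v'$ from Lemma 5.2. Then $x^*$ is feasible in Step 2 (b), so a portfolio with cost at most $f(x^*)+\delta$ is recorded. For Step 2 (a), (11) gives

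$$f(x(v'))-f(x^*)\le\tfrac12\sqrt n\,\|x(v')-x^*\|\le\eta\sqrt{n/\lambda_{\min}}\le\varepsilon .$$

Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al. (1980)). Step 2 (b) needs $O(\log(2/\delta))$ of them: bisect on the value of $f$, and minimize $D(\cdot,v')$ at each level. There are $n^{O(r)}\eta^{-r}$ grid points in total. Since $\operatorname{tr}Q^{-1}\le n^2\kappa$, the stated running times follow. □

## 6. Factor Models

A market has *$k$ factors* if $Q$ is given as $\operatorname{diag}(d_1,\dots,d_n)+FF^T$, with all $d_i>0$ and $F$ a rational $n\times k$ matrix.

**THEOREM 6.1.** *(i) For a market with $k$ factors, (OES) can be solved exactly by $n^{O(K+k)}$ linear programs of polynomial size.*

*(ii) Assume ETH. There is $\gamma>0$ such that, for every sufficiently large $k$, no algorithm finds a $\frac12$-solution in time $O(L^{\gamma k})$ for all markets with $K=2$ and $k$ factors.*

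*Proof.* (i) The optimality conditions show that $x=x(C^Tu)$ if and only if $x\in\Delta$ and, for some $\lambda\in R$ and $\varphi=F^Tx$,

$$d_ix_i=\big((C^Tu)_i-\lambda-(F\varphi)_i\big)^+,\qquad i=1,\dots,n .$$

The expressions in parentheses define an arrangement of at most $n$ hyperplanes in the space of $(u,\lambda,\varphi)$. Its $n^{O(K+k)}$ cells can be listed by incremental linear programming. On the closure of each cell all the conditions, including $u\ge0$, are linear. Minimizing $f$ there is a linear program. The remaining part of $X_e$ is handled by Step 1 of Algorithm ENUM-(OES).

(ii) Fix $J=\lfloor(k-3)/2\rfloor\ge3$. Take a 3-CNF formula with $N=J\nu$ variables, after padding, and divide them into $J$ equal groups. Put $R_0=2^\nu$, and identify the assignments of each group with $0,\dots,R_0-1$.

*A layered computation.* Divide each interval $[e/R_0,(e+1)/R_0]$, $0\le e<R_0$, into five equal parts. Choose continuous piecewise linear functions $T,G,P$, constant outside $[0,1]$ and with $O(R_0)$ breakpoints, such that:

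- $T$ maps the middle part of each interval affinely onto $[0,1]$;
- $G=e$ on the three central parts of interval $e$;
- $0\le P\le1$, with $P=0$ on the middle parts and $P=1$ outside the union of the central parts.

For each triple $i<j<l$ of groups, define $W_{ijl}$ at the integers $e_i+R_0e_j+R_0^2e_l$. Its value is 1 if the assignments $e_i,e_j,e_l$ falsify a clause contained in these groups, and 0 otherwise. Extend it by linear interpolation and by constants.

From an input $t\in[0,1]$, compute $u_0=16t$, then $u_j=T(u_{j-1})$ and $e_j=G(u_{j-1})$ for $1\le j\le J$. Finally compute

$$\pi=\sum_jP(u_{j-1})+\sum_{i<j<l}W_{ijl}(e_i+R_0e_j+R_0^2e_l)$$

and the output $\frac34(1-\pi)^+$.

If the output is positive, all $e_j$ are integers and form a satisfying assignment. Conversely, given a satisfying assignment, choose $u_{J-1},\dots,u_0$ successively in the appropriate middle parts. This gives output $3/4$ at some $t^*\in[1/(40R_0),1/16]$.

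Each of the functions above is a linear combination of a constant and one positive part of an affine function for each breakpoint. The computation therefore has $q=2J+2$ layers $I_1,\dots,I_q$ of the form

$$x_i=\Big(b_i+\sum_{j<l}a_{ij}\varphi_j\Big)^+\ \ (i\in I_l),\qquad \varphi_l=\sum_{i\in I_l}\sigma_ix_i,\qquad\varphi_0=t. \tag{12}$$

The last layer consists of the output alone. For fixed $J$, there are $O(R_0^3)$ variables $x_i$. Rescale all except the output so that their sum is at most $1/16$ for every $t\in[0,1]$. The coefficients can be taken rational with $O(N)$ digits.

*The market.* Use assets with weights $t$, the $x_i$, and one further weight $y$. The return is $t$, and $x^0$ is fully invested in the output asset. Let $\omega$ be the sum of all weights, and regard each $\varphi_l$ as the linear form in (12). For small $\theta>0$, define

$$\begin{aligned}V={}&t^2+\sum_l\theta^{2l}\sum_{i\in I_l}x_i^2+\theta^{2q+1}y^2+\Big(\omega-\sum_l\theta^{2l}\sum_{i\in I_l}b_ix_i\Big)^2\\&+\sum_{j=0}^{q-1}\theta^{2j+1}\Big(\varphi_j-\sum_{l>j}\theta^{2l-2j-1}\sum_{i\in I_l}a_{ij}x_i\Big)^2 .\end{aligned}$$

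If $\theta$ is the square of a rational number, this market has $q+1\le k$ factors. We add a zero factor if necessary.

Fix $t$ and eliminate $y$ by the equation $\omega=1$. On the box $0\le x_i\le1$, differentiation gives

$$\frac{\partial V}{\partial x_i}=2\theta^{2l}\Big(x_i-b_i-\sum_{j<l}a_{ij}\varphi_j+E_i\Big)\quad(i\in I_l),$$

where $|E_i|\le2^{O(N)}\theta$. At the minimizer of $V$ on this box, $x_i$ is therefore the projection of $b_i+\sum_{j<l}a_{ij}\varphi_j-E_i$ onto $[0,1]$.

The exact values in (12) lie in $[0,1]$. By induction over the layers, the minimizer differs from them by at most $2^{O(N)}\theta$ in $\ell_1$-norm. Choose $\theta=4^{-cN}$, with the integer $c=c(J)$ large enough that this error is at most $1/16$. Whenever the minimizer has $y\ge0$, it equals $\hat x(t)$.

If the formula is unsatisfiable and $t\le7/8$, then $y\ge0$ and the output weight is at most $1/16$. For $t>7/8$, the budget bounds the output weight by $1/8$. By Lemma 2.2, $f\ge7/8$ on $X_e$.

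If the formula is satisfiable, then $y\ge0$ at $t^*$, and $\hat x(t^*)$ has output weight at least $11/16$. On $\Delta$ we have $|V-1-t^2|\le2^{O(N)}\theta$. Thus $V(\hat x(0))<V(\hat x(t^*))$ when $c$ is large. The function $t\mapsto V(\hat x(t))$ is convex, so it increases strictly on $[t^*,1]$. Hence $\hat x(t^*)$ is efficient and $\min(OES)\le5/16$.

A $\frac12$-solution distinguishes the two cases, because $13/16<7/8$. The instance has length $L=O(R_0^7)$ and can be built in time $O(R_0^{c_0})$ for an absolute constant $c_0$. For large $k$ we have $J\ge k/3$. The assumed algorithm would then decide satisfiability in time

$$O\big(2^{21\gamma N}+2^{3c_0N/k}\big).$$

For small $\gamma$ and large $k$, this contradicts ETH. □

## 7. Conclusion

Minimizing turnover over the weakly efficient set is NP-hard already for two criteria and a simplex. For each fixed $K$, SETH implies that no method improves the worst-case exponents of enumeration. Relaxing weak efficiency, as Yamada et al. (2000) proposed, has a precise benefit: with the relaxation defined here, the dependence on $\kappa$ disappears and the tolerance enters with exponent $(K-1)/2$ instead of $K-1$.

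These are worst-case statements. The nearly uncorrelated markets of Theorem 4.1 (i) involve exponentially small weights, and the markets of Theorem 4.1 (ii) are badly conditioned. Theorem 5.1 shows that a hard family must involve either high precision or poor conditioning, and Theorem 6.1 shows that its number of factors must be unbounded.

## References

1. Benson, H.P. (1984), Optimization over the efficient set, *Journal of Mathematical Analysis and Applications* 98: 562–580.
2. Ben-Tal, A. and Nemirovski, A. (2001), On polyhedral approximations of the second-order cone, *Mathematics of Operations Research* 26: 193–205.
3. Bolte, J., Lê, T., Pauwels, E. and Vaiter, S. (2024), Geometric and computational hardness of bilevel programming, arXiv:2407.12372.
4. Disser, Y. and Skutella, M. (2019), The simplex algorithm is NP-mighty, *ACM Transactions on Algorithms* 15(1): Article 5.
5. Dudley, R.M. (1974), Metric entropy of some classes of sets with differentiable boundaries, *Journal of Approximation Theory* 10: 227–236.
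6. Gärtner, B., Jaggi, M. and Maria, C. (2012), An exponential lower bound on the complexity of regularization paths, *Journal of Computational Geometry* 3: 168–195.
7. Griewank, A. (2013), On stable piecewise linearization and generalized algorithmic differentiation, *Optimization Methods and Software* 28: 1139–1178.
8. Hempel, A.B., Goulart, P.J. and Lygeros, J. (2015), Inverse parametric optimization with an application to hybrid system control, *IEEE Transactions on Automatic Control* 60: 1064–1069.
9. Impagliazzo, R. and Paturi, R. (2001), On the complexity of k-SAT, *Journal of Computer and System Sciences* 62: 367–375.
10. Kozlov, M.K., Tarasov, S.P. and Khachiyan, L.G. (1980), The polynomial solvability of convex quadratic programming, *USSR Computational Mathematics and Mathematical Physics* 20(5): 223–228.
11. Kuno, T. (2010), Linear optimization over efficient sets, *RIMS Kôkyûroku* 1676.
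12. Mairal, J. and Yu, B. (2012), Complexity analysis of the Lasso regularization path, *Proceedings of the 29th International Conference on Machine Learning*.
13. Markowitz, H. (1956), The optimization of a quadratic function subject to linear constraints, *Naval Research Logistics Quarterly* 3: 111–133.
14. Minty, G.J. (1962), Monotone (nonlinear) operators in Hilbert space, *Duke Mathematical Journal* 29: 341–346.
15. Philip, J. (1972), Algorithms for the vector maximization problem, *Mathematical Programming* 2: 207–229.
16. Sawaragi, Y., Nakayama, H. and Tanino, T. (1985), *Theory of Multiobjective Optimization*, Academic Press, Orlando.
17. Sugishita, N. and Carvalho, M. (2025), Complexity of bilevel linear programming with a single upper-level variable, arXiv preprint.
18. Thach, P.T., Konno, H. and Yokota, D. (1996), Dual approach to minimization on the set of Pareto-optimal solutions, *Journal of Optimization Theory and Applications* 88: 689–707.
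19. Yamada, S., Tanino, T. and Inuiguchi, M. (2000), An inner approximation method for optimization over the weakly efficient set, *Journal of Global Optimization* 16: 197–217.
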